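\documentclass{IEEEtran}

\usepackage{amsmath,amssymb} \interdisplaylinepenalty=2500
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}

\DeclareMathOperator{\indegree}{\sf indegree}
\DeclareMathOperator{\K}{\sf mincut}

\title{Robustness of Acyclic $d$-diverse Networks\\ without Menger's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An acyclic network is $d$-diverse if the least number of inputs of a
non-source node is $d$, where an input is either a parent other than the
source or an edge from the source. Wang, Silva and Kschischang showed
that such a network has $d$ internally-disjoint paths from the source to
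every sink, and hence supports rate $d$ even when each non-source node
is limited to one broadcast packet. Their proof relies on Menger's
theorem, a lemma on minimal vertex cuts, and a separate treatment of
sinks adjacent to the source. A direct proof is given that needs none of
these. It moves $d$ tokens backward from the sink, and its only count is
that $d-1$ tokens cannot occupy $d$ inputs. The trajectories of the
tokens are the required paths.
\end{abstract}

\begin{IEEEkeywords}
acyclic networks, broadcast transformation, disjoint paths,
multicast capacity, network coding, parent diversity.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Network coding \cite{Ahlswede} lets a source multicast at a rate equal
to its smallest min-cut to a sink. Because packets are mixed along the
way, however, one dishonest node can contaminate much of the traffic.
Wang, Silva and Kschischang \cite{WSK} proposed to contain the damage by
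making each untrusted node send the same packet on all of its outgoing
links. The rate that survives this \emph{broadcast transformation} is
governed by internally-disjoint paths. Their main theorem
\cite[Theorem~7]{WSK}, motivated by the overlay networks of Jain,
Lov\'asz and Chou \cite{JLC}, supplies such paths from a local
condition: in an acyclic network, parent diversity $d$ guarantees $d$
internally-disjoint paths from the source to every sink.

One way to prove this is to rule out small cuts and then invoke the
vertex version of Menger's theorem. The proof in \cite{WSK} takes this
route. It first expresses minimal vertex cuts in terms of edge cuts,
then examines the earliest node beyond a cut, and finally reduces the
case of a sink adjacent to the source to the nonadjacent case. The cut
argument can be shortened by following a maximal path that avoids the
cut. Seymour \cite[proof of 1.2, step~(1)]{Seymour} argues in this way
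for two paths, and the same reasoning works for any $d$. In both
arguments, the task of producing the paths is left to Menger's theorem.

A second line of work asks for more. Huck \cite{Huck} showed that, in an
acyclic graph with $d$ internally-disjoint paths from the source to
every node, the paths can be chosen so as to form $d$ spanning
branchings. This requires coordinating the paths to different nodes,
which the present theorem does not call for.

We are thus led to the following question:
\begin{quote}
{\small\bf Can the paths to a sink be obtained directly from the
diversity condition, with no cuts, no augmentation and no rerouting?}
\end{quote}

We show that they can. Place $d$ tokens on the sink, and repeatedly move
a token that is latest in a topological ordering back to an unoccupied
input. Diversity ensures that such an input exists, and the order of
play ensures that no node is entered twice. This proves the theorem of
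\cite{WSK} in full, including parallel edges and sinks adjacent to the
source. The only fact it takes from graph theory is that a finite
acyclic graph has a topological ordering.

The order of play is not new. It is, with edges reversed, essentially
the rule of the pebbling game that Fortune, Hopcroft and Wyllie
\cite{FHW} use to decide whether prescribed disjoint paths exist in an
acyclic graph. Prei{\ss}er and Schmidt \cite{PS} also grow disjoint
paths by a backward sweep, along a maximal adjacency ordering of an
undirected graph. Our contribution is the observation that, under the
diversity condition, the game cannot be lost. No search for a winning
sequence of moves is needed, and an arbitrary play proves the theorem.

Sec.~\ref{sec:preliminaries} fixes notation.
Sec.~\ref{sec:broadcast} recalls the broadcast transformation and gives
two elementary bounds, which are needed only for the application to
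capacity. Sec.~\ref{sec:d-diverse} contains the theorem and its proof,
and Sec.~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Graph Theory}

Graphs are finite and directed, and may have parallel edges. We write
$[u,v]$ for the set of edges from $u$ to $v$. If this set is nonempty,
$u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. The set
of parents of $v$ is $\Gamma^-(v)$, and the number of edges entering $v$
is $\indegree(v)$. A \emph{topological ordering} of an acyclic graph is
a linear ordering of the nodes in which parents are earlier than their
children.

A path is specified by its edges, so parallel edges from $s$ to $t$
count as different paths; this is also how they are counted in the proof
in \cite{WSK}. Distinct paths from $s$ to $t$ are
\emph{internally-disjoint} if they share no node besides $s$ and $t$.
Let $\lambda(s,t)$ be the largest size of a family of pairwise
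internally-disjoint paths from $s$ to $t$. Let $\K(s,t)$ be the least
number of edges entering a set of nodes that contains $t$ but not $s$.

Internally-disjoint paths from $s$ to $t$ have no common edge, and each
of them enters every such set. Since $\{t\}$ is one of these sets,
\begin{equation}\label{eq:trivial}
  \lambda(s,t) \leq \K(s,t) \leq \indegree(t).
\end{equation}

\subsection{Network Coding}

A \emph{multicast network} $\calN = (\calG,s,\calT)$ is given by a graph
$\calG$, a source $s$, and a nonempty set $\calT$ of sinks with
$s \notin \calT$. Put
\begin{equation}\nonumber
  C(\calN) \triangleq \min_{t \in \calT}\, \K(s,t), \qquad
  \Lambda(\calN) \triangleq \min_{t \in \calT}\, \lambda(s,t).
\end{equation}
The name \emph{capacity} for $C(\calN)$ is justified by
\cite{Ahlswede}; our proofs use only its definition.

\section{Broadcast Transformation}
\label{sec:broadcast}

We consider the setting of \cite{WSK} in which the source is the only
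trusted node of the original network.

\medskip
\begin{definition}[\cite{WSK}]
The \emph{broadcast transformation} $\beta(\calN) =
(\hat{\calG},s,\calT)$ of $\calN = (\calG,s,\calT)$ is formed as
follows. For each node $u \neq s$, create a node $u^+$, make all edges
that left $u$ leave $u^+$ instead, and add one edge from $u$ to $u^+$.
\end{definition}
\medskip

By Menger's theorem, $C(\beta(\calN)) = \Lambda(\calN)$ for every
network \cite[Theorem~6]{WSK}. We neither use this identity nor reprove
it in that generality. The following bounds will suffice.

\medskip
\begin{proposition}\label{prop:bounds}
If $\calN = (\calG,s,\calT)$ is acyclic and $t \in \calT$, then
\begin{equation}\nonumber
  \lambda_\calG(s,t) \leq \K_{\hat{\calG}}(s,t)
  \leq |\Gamma_\calG^-(t) \setminus \{s\}| + |[s,t]|.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Inserting $u^+$ after each internal node $u$ turns internally-disjoint
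paths of $\calG$ into internally-disjoint paths of $\hat{\calG}$. The
first inequality then follows from (\ref{eq:trivial}) applied to
$\hat{\calG}$. For the second, let
$\calS = \{t\} \cup \{u^+ \colon u \in \Gamma_\calG^-(t) \setminus
\{s\}\}$. The edges entering $\calS$ are those of $[s,t]$, together with
one edge into each $u^+ \in \calS$.
\end{IEEEproof}

\section{$d$-diverse Networks}
\label{sec:d-diverse}

The parent diversity of \cite{WSK} is a sum of two terms. It is
convenient to regard it as the size of a single set.

\medskip
\begin{definition}
Let $\calN = (\calG,s,\calT)$ be acyclic. An \emph{input} of a node
$v \neq s$ is either a parent of $v$ other than $s$, or an edge from $s$
to $v$. The \emph{diversity} of $v$ is its number of inputs,
\begin{equation}\nonumber
  d(v) \triangleq |\Gamma^-(v) \setminus \{s\}| + |[s,v]|.
\end{equation}
We set $d(\calN) \triangleq \min_{v \neq s} d(v)$, and call $\calN$
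\emph{$d$-diverse} when $d(\calN) = d$.
\end{definition}
\medskip

We can now state and prove the main theorem.

\medskip
\begin{theorem}[{\cite[Theorem~7]{WSK}}]\label{thm:main}
Every acyclic multicast network $\calN = (\calG,s,\calT)$ satisfies
\begin{equation}\nonumber
  \Lambda(\calN) \geq d(\calN).
\end{equation}
If, moreover, some sink $t$ has $\indegree(t) = d(\calN)$, then
\begin{equation}\nonumber
  C(\calN) = \Lambda(\calN) = d(\calN).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix a topological ordering and a sink $t$, and place $d = d(\calN)$
tokens on $t$. As long as some token is on a node, do the following:
\begin{quote}
\emph{Take a token from the latest occupied node, and move it to an
unoccupied input of that node.}
\end{quote}
This is always possible, since the node has at least $d$ inputs and
there are only $d-1$ other tokens. Each move takes a token either to an
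earlier non-source node or to an edge leaving $s$, where it stays. Hence
the tokens end on $d$ distinct edges leaving $s$, and their
trajectories, read in reverse, give $d$ distinct paths from $s$ to $t$.

No node $v$ is entered twice. It cannot be entered while it is occupied.
Once a token leaves $v$, no node later than $v$ is occupied, then or
afterwards, so no token can arrive from a child of $v$. The paths are
therefore internally-disjoint, and $\lambda(s,t) \geq d$.

The second assertion follows from the first and (\ref{eq:trivial}).
\end{IEEEproof}
\medskip

The proof is also an algorithm. Every node other than $t$ is left at
most once, so a network with $n$ nodes requires fewer than $n+d$ moves.
Each move needs to examine at most $d$ inputs, and no move is ever
undone.

The consequence for broadcast-constrained networks is now obtained
without Menger's theorem as well.

\medskip
\begin{corollary}\label{cor:capacity}
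If $\calN = (\calG,s,\calT)$ is acyclic, then
\begin{equation}\nonumber
  d(\calN) \leq \Lambda(\calN) \leq C(\beta(\calN))
  \leq \min_{t \in \calT}\, d(t).
\end{equation}
The four quantities are equal if every non-source node is a sink, or if
some sink has indegree $d(\calN)$. In the latter case,
$C(\beta(\calN)) = C(\calN)$.
\end{corollary}
\begin{IEEEproof}
The inequalities are Theorem~\ref{thm:main} and
Proposition~\ref{prop:bounds}. As $d(\calN) \leq d(t) \leq
\indegree(t)$, either hypothesis gives a sink with $d(t) = d(\calN)$.
The last claim uses the second part of Theorem~\ref{thm:main}.
\end{IEEEproof}
\medskip

We close with two examples, which show the roles of the order of play
and of acyclicity.

\medskip
\begin{example}
Order five nodes as $s,a,b,c,t$. Let $a$ receive two edges from $s$, and
let $b$, $c$ and $t$ receive one edge from each of their two immediate
predecessors in this order. The network with sink $t$ is $2$-diverse.
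The tokens first move from $t$ to $b$ and $c$. The token on $c$ must
move next, and goes to $a$ because $b$ is occupied. The token on $b$
then goes to the edge from $s$ to $b$, and the token on $a$ goes to an
edge from $s$ to $a$. We obtain the paths $s,b,t$ and $s,a,c,t$. Had the
token on $b$ moved out of turn, it could have traced $s,a,b,t$, a path
that shares an internal node with every other path from $s$ to $t$.
\end{example}

\medskip
\begin{example}
Let $d \geq 2$. Join $s$ to a node $a$ by $d$ parallel edges, and add
$d$ sinks, each having as parents $a$ and the other $d-1$ sinks. Every
non-source node has $d$ inputs, yet $\Lambda(\calN) = 1$, since all
paths from $s$ to a sink pass through $a$. Thus
Theorem~\ref{thm:main} fails if cycles are allowed.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

In an acyclic network of diversity $d$, one backward pass of $d$ tokens
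yields $d$ internally-disjoint paths to any given sink. Each hypothesis
has a single role: diversity keeps the tokens moving, and the
topological ordering keeps their finite trajectories apart. The
robustness theorem of \cite{WSK} and its consequence for capacity after
a broadcast transformation therefore require no min-max theorem.

\begin{thebibliography}{9}

\bibitem{Ahlswede}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information
flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4,
pp.~1204--1216, 2000.

\bibitem{WSK}
D.~Wang, D.~Silva, and F.~R. Kschischang, ``Robust network coding in the
presence of untrusted nodes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
2010; arXiv:0811.3475.

\bibitem{JLC}
K.~Jain, L.~Lov\'asz, and P.~A. Chou, ``Building scalable and robust
peer-to-peer overlay networks for broadcasting using network coding,''
\emph{Distributed Computing}, vol.~19, no.~4, pp.~301--311, 2007.

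\bibitem{Seymour}
P.~Seymour, ``Thomassen's theorem on the two-linkage problem in acyclic
digraphs: a shorter proof,'' arXiv:2409.09758, 2024.

\bibitem{Huck}
A.~Huck, ``Independent branchings in acyclic digraphs,'' \emph{Discrete
Math.}, vol.~199, pp.~245--249, 1999.

\bibitem{FHW}
S.~Fortune, J.~Hopcroft, and J.~Wyllie, ``The directed subgraph
homeomorphism problem,'' \emph{Theoret. Comput. Sci.}, vol.~10,
pp.~111--121, 1980.

\bibitem{PS}
J.~E. Prei{\ss}er and J.~M. Schmidt, ``Computing vertex-disjoint paths
using MAOs,'' arXiv:1609.06522, 2016.

\end{thebibliography}

\end{document}
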